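\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lh}{\widehat{\Lambda}}
\newcommand{\bI}{\widehat{\beta}_{\mathrm{I}}}
\newcommand{\bN}{\widehat{\beta}_{\mathrm{N}}}
\newcommand{\UI}{U_{\mathrm{I}}}
\newcommand{\UN}{U_{\mathrm{N}}}

\title{A short proof of the limit theorem for checking \\
semiparametric accelerated failure time models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choi, Bae, Yan and Kang check the semiparametric accelerated failure time
(AFT) model with a cumulative sum of martingale residuals indexed by time and
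by the covariates. Their main theorem states that this process is
asymptotically a zero-mean Gaussian process under the model, and that its
supremum is consistent against any misspecification. We derive both assertions
from two exact identities. The first writes the process as an empirical
process plus a nonrandom drift, so the Nelson--Aalen estimator never has to be
expanded. The second writes Gehan-type statistics as averages of the process.
It gives the expansion of the induced smoothed estimator under the model, and
the consistency of the test outside it. The proof uses no earlier asymptotic
result for censored data and no smoothness of the censoring distribution, and
it covers the whole time axis.
\end{abstract}

\section{Introduction} \label{sec:intro}

The semiparametric accelerated failure time (AFT) model is a linear regression
for the logarithm of a failure time, with an error distribution that is left
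free. Under right censoring its coefficients are usually estimated by ranks
\citep{prentice1978,tsiatis1990}, by an induced smoothed form of the rank
equations \citep{brown2007,johnson2009}, or by least squares \citep{jin2006}.

A fitted survival model can be checked through cumulative sums of martingale
residuals, as \citet{lin1993} showed for the Cox model. \citet{novak2013}
carried the method over to the AFT model, with the covariate threshold held
fixed. \citet{choi2023} let time and threshold vary together and used the
induced smoothed estimator. Their Theorem~1 gives a Gaussian limit under the
model and consistency against general alternatives. The faster resampling
method of \citet{bae2025} builds on their expansion.

The existing proof rests on three substantial ingredients. First, the
counting process, the at-risk process and the Nelson--Aalen estimator are each
linearized in the regression parameter, by results of \citet{lin1998} and
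\citet{novak2013}. These are step functions of the parameter, and such
linearizations are delicate, especially in the right tail \citep{ying1993}.
Second, the expansion of the estimator is taken from \citet{johnson2009}.
Third, consistency is argued from limits of both estimators under the
alternative, followed by a comparison of hazard ratios. The work closest to
ours in method is \citet{nan2009}, who treat the rank estimating function by
empirical processes and convex hulls. They assume that the at-risk probability
is bounded below and that the population functions are differentiable in the
parameter.

Our aim is a proof that needs none of the three ingredients. Once the weight is
centred at its population mean over the risk set, \emph{at the parameter value
being used}, the Nelson--Aalen estimator cancels exactly from the drift. One
nonrandom function is then left to differentiate. The estimator needs no
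theory of its own, because its estimating function is an average of the
residual process. The same average removes the random denominator under the
alternative.

Several of our tools are familiar. Centring at the risk-set mean is the usual
orthogonalization of a rank score \citep{tsiatis1990,nan2009}. The split into
an empirical process and a drift is discussed in general by \citet{vw2007},
and our dyadic treatment of the tail is a form of peeling
\citep[e.g.,][]{gine2006}. Monotonicity of the Gehan function is due to
\citet{fygenson1994}, and we use it in the manner of \citet{hjort1993}. The
population quantity in our consistency proof is closely related to the one
that \citet{fernandez2019} use to test independence.

Section~\ref{sec:model} sets up the model and the estimators.
Section~\ref{sec:check} states the theorem and proves the two identities, and
Section~\ref{sec:conclusion} concludes. The regularity conditions and the rest
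of the proof are in the Appendix.

\section{Semiparametric AFT model and estimation} \label{sec:model}

Let $T$ be a failure time, $C$ a censoring time and $Z\in\R^p$ a bounded
covariate vector, with $T$ and $C$ independent given $Z$. We observe $n$
independent copies of $O=(X,\Delta,Z)$, where $X=\min(T,C)\in(0,\infty)$ and
$\Delta=I(T\le C)$. Write $P$ for the law of $O$, $\Pn$ for the empirical law
and $\Gn=n^{1/2}(\Pn-P)$. The model is
\begin{equation} \label{eq:model}
  \log T=-Z^\top\beta_0+\epsilon ,
\end{equation}
where $\epsilon$ is independent of $Z$ and has an unknown hazard function
$\lambda$. For $b\in\R^p$ put
\begin{gather*}
  e(b)=\log X+Z^\top b,\qquad N(s,b)=\Delta I\{e(b)\le s\},\qquad
  Y(s,b)=I\{e(b)\ge s\},\\
  \bar Y(s,b)=\Pn Y(s,b),\qquad y(s,b)=PY(s,b).
\end{gather*}
We omit the argument $b$ when it equals $\beta_0$.

The Gehan estimating function and its induced smoothed version are
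\begin{align*}
  \UN(b)&=n^{-1}\sum_{i,j}\Delta_i(Z_i-Z_j)\,I\{e_j(b)\ge e_i(b)\},\\
  \UI(b)&=n^{-1}\sum_{i,j}\Delta_i(Z_i-Z_j)\,
     \Phi\Bigl(\frac{e_j(b)-e_i(b)}{n^{-1/2}|Z_i-Z_j|}\Bigr),
\end{align*}
where terms with $Z_i=Z_j$ are zero. As in \citet{brown2007},
\begin{equation} \label{eq:smooth}
  \UI(b)=E_\xi\,\UN(b+n^{-1/2}\xi),\qquad \xi\text{ standard normal in }\R^p .
\end{equation}
The function $\UN$ is a supergradient of the concave criterion
$-n^{-1}\sum_{i,j}\Delta_i\{e_j(b)-e_i(b)\}_+$, and $\UI$ is the gradient of
its Gaussian average. Let $\bN$ and $\bI$ be any maximizers of these two
criteria. Thus $\bI$ is any root of $\UI$.

\section{Model-checking procedures} \label{sec:check}

\subsection{Multi-parameter stochastic process}

The Nelson--Aalen estimator is given by
$d\Lh(s,b)=\Pn\,dN(s,b)/\bar Y(s,b)$. For a weight function $\pi$ and
$t\in[-\infty,\infty]$, the cumulative sum of martingale residuals is
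\[
  W_n(t,\pi;b)=n^{-1/2}\sum_{i=1}^n\pi(Z_i)\int_{(-\infty,t]}
  \{dN_i(s,b)-Y_i(s,b)\,d\Lh(s,b)\}.
\]
The process of \citet{choi2023} is $W_n(t,z)=W_n(t,\pi_z;\bI)$, where
$\pi_z(Z)=\ell(Z)I(Z\le z)$, $z\in(-\infty,\infty]^p$, and $\ell$ is a bounded
measurable function, usually $\ell\equiv1$. We also use the weight $\pi=Z$,
coordinate by coordinate.

Define the risk-set mean (with $0/0=0$) and the centred weight by
\[
  q_\pi(s,b)=\frac{P\{\pi(Z)Y(s,b)\}}{y(s,b)},\qquad
  H_{t,\pi}(s,b)=I(s\le t)\{\pi(Z)-q_\pi(s,b)\}Y(s,b).
\]
The limit under \eqref{eq:model} is described by
\begin{align*}
  \eta_{t,\pi}&=\int H_{t,\pi}(s)\{dN(s)-\lambda(s)\,ds\}, &
  D(t,\pi)&=\int P\{Z H_{t,\pi}(s)\}\lambda'(s)\,ds,\\
  \rho&=\int y(s)H_{\infty,Z}(s)\{dN(s)-\lambda(s)\,ds\}, &
  \Omega&=\int y(s)P\bigl[\{Z-q_Z(s)\}^{\otimes2}Y(s)\bigr]\lambda'(s)\,ds .
\end{align*}

We call the model \emph{misspecified} if there are no $b$ and $\lambda^*$ such
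that the hazard of $\log T+Z^\top b$ given $Z$ equals $\lambda^*(s)$ for almost
every $(s,Z)$ with $\Pr\{e(b)\ge s\mid Z\}>0$. If $C$ has unbounded support
given $Z$, this means exactly that \eqref{eq:model} fails. Otherwise it sets
aside only departures that occur after follow-up has ended. These do not affect
the law of the data, so no test can detect them.

\begin{theorem} \label{thm:main}
Assume condition A1 of the Appendix.
\begin{enumerate}
\item[(a)] Suppose that \eqref{eq:model} and A2 hold, and let
$\psi_{t,z}=\eta_{t,\pi_z}-D(t,\pi_z)^\top\Omega^{-1}\rho$. Then
\[
  \sup_{t,z}|W_n(t,z)-\Gn\psi_{t,z}|=o_p(1),
\]
and $W_n$ converges weakly in
$\ell^\infty([-\infty,\infty]\times(-\infty,\infty]^p)$ to a tight zero-mean
Gaussian process with covariance $P(\psi_{t,z}\psi_{t',z'})$.
\item[(b)] Suppose that the model is misspecified, that A3 holds and that
$\ell$ has no zeros. Then
\[
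  \liminf_{n\to\infty}\,n^{-1/2}\sup_{t,z}|W_n(t,z)|>0
  \quad\text{almost surely.}
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices~\ref{app:null} and~\ref{app:alt}.
\end{proof}

The covariance has the form found by \citet{choi2023}, with the single integral
$D$ in place of their three-term coefficient $\nu$. Other estimators are
covered in Appendix~\ref{app:other}.

\subsection{Two exact identities}

Both identities hold for every sample and every $b$, whether or not the model
is true. Let
\[
  m_{t,\pi,b}=\int H_{t,\pi}(s,b)\{dN(s,b)-d\Lh(s,b)\},\qquad
  w(t,\pi;b)=P\!\int H_{t,\pi}(s,b)\,dN(s,b).
\]
We regard $m_{t,\pi,b}$ as a function of $O$, with $\Lh$ held fixed. Since
$\Pn(dN-Y\,d\Lh)=0$, subtracting $q_\pi(s,b)$ from the weight does not change
$W_n$, so $W_n(t,\pi;b)=n^{1/2}\Pn m_{t,\pi,b}$. Since $PH_{t,\pi}(s,b)=0$ for
every $s$, we have $Pm_{t,\pi,b}=w(t,\pi;b)$, whatever $\Lh$ may be. Hence
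\begin{equation} \label{eq:first}
  W_n(t,\pi;b)=\Gn m_{t,\pi,b}+n^{1/2}w(t,\pi;b).
\end{equation}

Next, a failure at $e_i(b)$ makes $n^{1/2}W_n(\cdot,\pi;b)$ jump by $\pi(Z_i)$
minus the average of $\pi(Z_j)$ over the risk set $\{j:e_j(b)\ge e_i(b)\}$.
Summing the process over the residuals multiplies each jump by the size of its
risk set. Therefore
\begin{equation} \label{eq:second}
\begin{split}
  \Gamma_n(t,\pi;b)&:=n^{-2}\sum_{i,j}\Delta_i\{\pi(Z_i)-\pi(Z_j)\}
     I\{e_i(b)\le t\wedge e_j(b)\}\\
  &\phantom{:}=n^{-3/2}\sum_j W_n(t\wedge e_j(b),\pi;b).
\end{split}
\end{equation}
In particular, $n^{-1}\UN(b)=\Gamma_n(\infty,Z;b)$.

\subsection{Specific test forms}

The omnibus statistic is $\sup_{t,z}|W_n(t,z)|$. The link function statistic
restricts the supremum to $t=\infty$, and the functional form statistic also
sets all but one coordinate of $z$ to $\infty$. Part~(a) includes $t=\infty$,
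so it gives the null limits of all three by continuous mapping. By part~(b),
the power of the omnibus test tends to one for any critical values of order
$o_p(n^{1/2})$.

\section{Conclusion} \label{sec:conclusion}

Identity \eqref{eq:first} separates the random and nonrandom parts of the
residual process, and \eqref{eq:second} ties that process to the estimator.
Together with general empirical process theory, they give the Gaussian limit,
the expansion of the estimator and the consistency of the test.

We have not treated the second theorem of \citet{choi2023}, which concerns a
resampling scheme for critical values. Both identities have versions with
subject-specific weights, so they may be useful for that problem too.

\appendix
\section{Appendix}

The conditions of Theorem~\ref{thm:main} are as follows.
\begin{itemize}
\item[A1] The observations are i.i.d.\ and $|Z|\le c$. Given $Z$, the time $T$
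has a density and is independent of $C$.
\item[A2] The hazard $\lambda$ is locally absolutely continuous on $\{y>0\}$,
$\int y(s)|\lambda'(s)|\,ds<\infty$, and $\Omega$ is nonsingular.
\item[A3] $\Pr(\Delta_1=1,\ u^\top Z_1<u^\top Z_2)>0$ for every $u\ne0$.
\end{itemize}
Appendix~\ref{app:cond} compares them with those of \citet{choi2023}.
Throughout, $K$ is a constant that may change from line to line, and
probabilities and expectations are outer ones where necessary.

\subsection{Facts from empirical process theory}

Let $\Pi$ consist of the weights $\pi_z$, the coordinates of $Z$ and the
constant $1$. Everything is linear in $\pi$, so we rescale its members to have
$|\pi|\le1$. Let $\F_0$ be the class of functions
$\Delta^j\pi(Z)I\{e(b)\in A\}$, where $j\in\{0,1\}$, $\pi\in\Pi$, $b\in\R^p$
and $A$ is an interval. Let $\F$ be the uniform closure of its symmetric convex
hull. A bounded monotone function is a uniform limit of monotone step
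functions, so
\begin{equation} \label{eq:bv}
  \Delta^j\pi(Z)\,g(e(b))\in\|g\|_{\mathrm v}\,\F,\qquad
  \|g\|_{\mathrm v}=\sup|g|+\text{total variation of }g .
\end{equation}

The class $\F_0$ is a product of bounded VC classes, so its $L_2(Q)$ covering
numbers are at most $K\varepsilon^{-V}$ for some $V$ and all probability
measures $Q$. The log covering numbers of $\F$ are then at most
$K\varepsilon^{-2V/(V+2)}$ \citep[Theorem~2.6.9]{vw1996}, and its uniform
entropy integral satisfies $J(\delta)\le K\delta^{2/(V+2)}$. Suprema over $\F$
can be computed over a countable subclass. Hence $\F$ is Donsker and
$\|\Pn-P\|_\F\to0$ almost surely \citep[Theorems~2.5.2 and~2.4.3]{vw1996}.

For a class bounded by one and $0<\delta<1$, Theorem~2.1 of \citet{vw2011}
states that
\[
  E\sup\{|\Gn f|:f\in\F,\ Pf^2<\delta^2\}
  \le KJ(\delta)\{1+J(\delta)/(\delta^2n^{1/2})\}.
\]
Put $\omega_n(v)=\sup\{|\Gn f|:f\in\F,\ P|f|\le v\}$ and take
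$\delta=v^{1/4}$. For some $\gamma>0$ we obtain
\begin{equation} \label{eq:max}
  E\,\omega_n(v)\le Kv^\gamma,\qquad 1/n\le v<1 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}(a)} \label{app:null}

We prove one lemma for each term of \eqref{eq:first}. Both use the following
observation. Let $b_n\to\beta_0$, $s_n\to s$, $t_n\to t$ and $\pi_n\in\Pi$.
If $y(s)>0$, $\Pr(e=s)=0$ and $s\ne t$, then $P|Y(s_n,b_n)-Y(s)|\to0$, and
\begin{equation} \label{eq:cont}
  y(s_n,b_n)\to y(s),\quad q_{\pi_n}(s_n,b_n)-q_{\pi_n}(s)\to0,\quad
  I(s_n\le t_n)-I(s\le t_n)\to0 .
\end{equation}
Only countably many $s$ in $\{y>0\}$ are excluded. Since $[-\infty,\infty]$ is
compact, convergence along all such sequences $(t_n,\pi_n)$ amounts to
convergence uniformly in $(t,\pi)$.

\begin{lemma} \label{lem:random}
Assume \eqref{eq:model} and A1. For every $\delta_n\to0$,
\[
  \sup_{t,\ \pi\in\Pi,\ |b-\beta_0|\le\delta_n}
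  |\Gn(m_{t,\pi,b}-\eta_{t,\pi})|=o_p(1).
\]
Moreover, $\Gn\eta_{t,\pi}$ converges weakly to a tight zero-mean Gaussian
process that is continuous in $t$.
\end{lemma}

\begin{proof}
For $k\ge0$ let $A_k(b)$ be the interval $\{s:2^{-k-1}<y(s,b)\le2^{-k}\}$.
Let $m^k$ and $\eta^k$ be the integrals $m=m_{t,\pi,b}$ and
$\eta=\eta_{t,\pi}$ restricted to $A_k(b)$ and $A_k(\beta_0)$, respectively.

\emph{Large $k$.} For $s<s'$,
\[
  y(s,b)\{q_\pi(s,b)-q_\pi(s',b)\}
  =P\bigl[\{\pi(Z)-q_\pi(s',b)\}\{Y(s,b)-Y(s',b)\}\bigr],
\]
so $q_\pi(\cdot,b)$ has variation at most $2$ on $A_k(b)$. Let $a_k$ be the
mass that $\Lh(\cdot,b)$ gives to $A_k(b)$. Then $m^k\in K(1+a_k)\F$ by
\eqref{eq:bv}. Also, $m^k$ vanishes unless $y(e(b),b)\le2^{-k}$, an event of
probability at most $2^{-k}$. Thus
\[
  |\Gn m^k|\le K(1+a_k)\,\omega_n(2^{-k}).
\]

The $r$th largest residual has at least $r$ subjects at risk, so $\Lh$ has
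total mass at most $1+\log n$. Work on the event $\|\Pn-P\|_\F\le n^{-1/3}$,
whose probability tends to one. If $2^{-k-2}\ge n^{-1/3}$, then
$a_k\le(2^{-k}+2^{-k-2})/2^{-k-2}=5$. Otherwise $\log n\le3(k+2)$. In both
cases $a_k\le K(k+1)$.

Let $L=\lfloor\log_2n\rfloor$. The remainder $m-\sum_{k<L}m^k$ is bounded in
absolute value by $2(2+\log n)I\{y(e(b),b)\le2^{-L}\}$. This indicator lies in
$\F$ and has mean at most $2^{-L}<2/n$. The remainder therefore contributes at
most $2(2+\log n)\{\omega_n(2^{-L})+4n^{-1/2}\}$ to $|\Gn m|$, which is
$o_p(1)$ by \eqref{eq:max}. For each fixed $k_0\ge1$ we conclude that
\begin{equation} \label{eq:tail}
  \sup_{t,\pi,b}\Bigl|\Gn\Bigl(m-\sum_{k<k_0}m^k\Bigr)\Bigr|
  \le K\sum_{k_0\le k<L}(k+1)\,\omega_n(2^{-k})+o_p(1).
\end{equation}
The sum on the right has mean at most $K\sum_{k\ge k_0}(k+1)2^{-\gamma k}$,
which tends to zero as $k_0\to\infty$.

The bound \eqref{eq:tail} also holds for $\eta$. Indeed, an uncensored residual
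$e$ has subdensity $y\lambda$, so $a_k$ is replaced by
$\int_{A_k(\beta_0)}\lambda\le2^{k+1}\Pr\{e\in A_k(\beta_0)\}\le2$. The
remainder is bounded by $2\int_{\{y\le2^{-L}\}}(dN+Y\lambda\,ds)$, which is free
of $(t,\pi)$ and has mean at most $8/n$.

\emph{Fixed $k$.} Put $g_b(s;O)=I\{s\in A_k(b)\}H_{t,\pi}(s,b)$, so that
\[
  m^k(O)=\Delta\,g_b(e(b);O)
  -\frac1n\sum_{i=1}^n\frac{\Delta_i\,g_b(e_i(b);O)}{\bar Y(e_i(b),b)} .
\]
We have $y(\cdot,b)>2^{-k-1}$ on $A_k(b)$, and
$\|g_b(\cdot;O)/y(\cdot,b)\|_{\mathrm v}$ is bounded over $(O,t,\pi,b)$.
Since $\|\Pn-P\|_\F\to0$, we may replace $\bar Y$ by $y$ and then, by
\eqref{eq:bv}, the average by an expectation. Up to an error that tends to zero
uniformly in $(O,t,\pi,b)$, this turns $m^k$ into the nonrandom function
\[
  \bar m_{t,\pi,b}(O)=\Delta\,g_b(e(b);O)
  -E\Bigl[\frac{\Delta'\,g_b(e'(b);O)}{y(e'(b),b)}\Bigm|O\Bigr],
\]
where primes denote an independent copy of $O$. Note that
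$\bar m_{t,\pi,\beta_0}=\eta^k$.

An uncensored residual almost surely avoids any given countable set and any
given level set of $y$. So \eqref{eq:cont} applies with $s_n=e(b_n)$ in the
first term and with $s_n=e'(b_n)$ in the second, and the indicators of
$A_k(b_n)$ converge. The factor $Y$ in $g_b$ equals one in the first term. It
converges in the second because $\Pr(\Delta'=1,e'=e)=0$. Bounded convergence
gives $P|\bar m_{t_n,\pi_n,b_n}-\bar m_{t_n,\pi_n,\beta_0}|\to0$.

Hence $P|m^k-\eta^k|=o_p(1)$ uniformly in $t$, $\pi$ and
$|b-\beta_0|\le\delta_n$. Since $m^k-\eta^k\in K(k+1)\F$, inequality
\eqref{eq:max} shows that $\Gn(m^k-\eta^k)=o_p(1)$ uniformly as well. With
\eqref{eq:tail} for $m$ and $\eta$, this proves the first assertion.

Finally, $\sum_{k<k_0}\eta^k$ ranges over the Donsker class $Kk_0\F$, so
\eqref{eq:tail} for $\eta$ makes $\Gn\eta$ asymptotically tight. As a martingale
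integral, $\eta$ satisfies
$P(\eta_{t',\pi}-\eta_{t,\pi})^2\le4\int_t^{t'}y\lambda\le4$ for $t<t'$. The
central limit theorem gives the finite-dimensional limits. Continuity in $t$
follows because a tight Gaussian process is continuous in its standard
deviation semimetric \citep[Section~1.5]{vw1996}.
\end{proof}

\begin{lemma} \label{lem:drift}
Assume \eqref{eq:model}, A1 and A2. As $h\to0$,
\[
  \sup_{t,\ \pi\in\Pi}|w(t,\pi;\beta_0+h)+D(t,\pi)^\top h|=o(|h|).
\]
\end{lemma}

\begin{proof}
Let $b=\beta_0+h$ and $H=H_{t,\pi}$. Given $Z$, the hazard of $\log T+Z^\top b$
is $\lambda(s-Z^\top h)$. Using $PH(s,b)=0$ once more,
\[
  w(t,\pi;b)=\int P\bigl[H(s,b)\{\lambda(s-Z^\top h)-\lambda(s-c|h|)\}\bigr]ds .
\]
The difference in braces is the integral of $\lambda'(u)$ over
$s-c|h|\le u\le s-Z^\top h$. For these $u$ we have
$|H(s,b)|\le2Y(s,b)\le2Y(u)$. Thus only the set $\{y>0\}$ is involved, and A2
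justifies Fubini's theorem:
\[
  w(t,\pi;b)=P\int\lambda'(u)\int_{u+Z^\top h}^{u+c|h|}H(s,b)\,ds\,du .
\]
If $H(s,b)$ is replaced by $H(u)=H(u,\beta_0)$, the right side becomes exactly
$-D(t,\pi)^\top h$, because $PH(u)=0$. The error, divided by $|h|$, is at most
\[
  P\int|\lambda'(u)|\,
  \Bigl\{\frac1{|h|}\int_{u+Z^\top h}^{u+c|h|}|H(s,b)-H(u)|\,ds\Bigr\}du .
\]
The term in braces is at most $8cY(u)$. By \eqref{eq:cont}, it tends to zero
for almost every $(u,O)$ along any sequence $h_n\to0$, $t_n\to t$,
$\pi_n\in\Pi$. Dominated convergence completes the proof.
\end{proof}

By \eqref{eq:first} and the two lemmas, uniformly in $t$, $\pi$ and
$|h|\le2n^{1/4}$,
\begin{equation} \label{eq:expand}
  W_n(t,\pi;\beta_0+n^{-1/2}h)=\Gn\eta_{t,\pi}-D(t,\pi)^\top h+o_p(1+|h|).
\end{equation}
It remains to locate the estimator. Put $b=\beta_0+n^{-1/2}h$. By
\eqref{eq:second}, $n^{-1/2}\UN(b)$ is the average of \eqref{eq:expand}, with
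$\pi=Z$, over $t=e_1(b),\dots,e_n(b)$. Since $|e_j(b)-e_j|\le2cn^{-1/4}$, the
empirical law of these points converges weakly to the law $F$ of $e$, uniformly
in $h$. On $[-\infty,\infty]$ the function $D(\cdot,Z)$ is continuous, and
$t\mapsto\Gn\eta_{t,Z}$ is asymptotically equicontinuous by
Lemma~\ref{lem:random}. Their averages may therefore be replaced by their
$F$-integrals. These are $\Omega$ and $\Gn\rho$, because
$\int I(s\le t)\,dF(t)=y(s)$. Thus $U=\UN$ satisfies
\begin{equation} \label{eq:score}
  n^{-1/2}U(\beta_0+n^{-1/2}h)=\Gn\rho-\Omega h+o_p(1+|h|)
\end{equation}
uniformly in $|h|\le2n^{1/4}$. By \eqref{eq:smooth}, so does $U=\UI$ on
$|h|\le n^{1/4}$, since $E\xi=0$, $|\UN|\le2cn$ and $\Pr(|\xi|>n^{1/4})$
decreases faster than any power of $n$.

Concavity gives $h^\top\{U(\beta_0+n^{-1/2}h)-U(\beta_0)\}\le0$. By
\eqref{eq:score}, the symmetric nonsingular matrix $\Omega$ is therefore
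positive definite. Let $h^*=\Omega^{-1}\Gn\rho=O_p(1)$ and fix $\varepsilon>0$.
With probability tending to one, \eqref{eq:score} gives
$(h-h^*)^\top U(\beta_0+n^{-1/2}h)<0$ on the whole sphere
$|h-h^*|=\varepsilon$. The concave criterion then decreases strictly along
every ray from $h^*$ beyond this sphere, so maximizers exist and all lie within
it. Hence
\[
  n^{1/2}(\bI-\beta_0)=\Omega^{-1}\Gn\rho+o_p(1).
\]
Substitution in \eqref{eq:expand} gives $W_n(t,z)=\Gn\psi_{t,z}+o_p(1)$
uniformly. The process $\Gn\psi$ is asymptotically tight by
Lemma~\ref{lem:random} and the boundedness of $D$, and the central limit
theorem identifies its limit. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)} \label{app:alt}

Let
$\Gamma(t,\pi;b)=E[\Delta_1\{\pi(Z_1)-\pi(Z_2)\}I\{e_1(b)\le t\wedge e_2(b)\}]$.
It is continuous in $b$, because an uncensored residual has a subdensity. As a
function of either observation, the kernel lies in $2\F$. Hence, almost surely,
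\[
  \sup_{t,\ \pi\in\Pi,\ b\in\R^p}|\Gamma_n-\Gamma|\le4\|\Pn-P\|_\F\to0 .
\]
Fix an outcome for which this holds.

The estimator stays bounded. Indeed, if $|b_n|\to\infty$ and $b_n/|b_n|\to u$
along a subsequence, then \eqref{eq:smooth}, bounded convergence and A3 give
\begin{equation} \label{eq:escape}
  \frac{b_n^\top\UI(b_n)}{n|b_n|}
  =E_\xi\,u^\top\Gamma(\infty,Z;b_n+n^{-1/2}\xi)+o(1)
  \to-E\bigl[\Delta_1\{u^\top(Z_2-Z_1)\}_+\bigr]<0 .
\end{equation}
So there is an $R$ such that $b^\top\UI(b)<0$ whenever $|b|\ge R$ and $n\ge R$.
For these $n$, the estimator exists and $|\bI|<R$.

Suppose now that $n^{-1/2}\sup_{t,z}|W_n(t,z)|\to0$ along a subsequence, and
pass to a further subsequence on which $\bI\to b$. By \eqref{eq:second},
$\Gamma(t,\pi_z;b)=0$ for all $t$ and $z$. Let $\lambda(s\mid Z)$ be the
conditional hazard of $\log T+Z^\top b$, and put
\[
  y(s\mid Z)=\Pr\{e(b)\ge s\mid Z\},\qquad
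  \lambda^*(s)=E\{y(s\mid Z)\lambda(s\mid Z)\}/y(s,b).
\]
Conditioning on the covariates gives
\[
  0=\Gamma(t,\pi_z;b)=E\Bigl[I(Z\le z)\,\ell(Z)\int_{-\infty}^t
  y(s,b)\,y(s\mid Z)\{\lambda(s\mid Z)-\lambda^*(s)\}\,ds\Bigr].
\]
Orthants determine a finite signed measure, and $\ell$ has no zeros. So, almost
surely, the inner integral vanishes for all rational $t$, and hence for all
$t$. Since $y(s,b)=E\,y(s\mid Z)$, it follows that
$\lambda(s\mid Z)=\lambda^*(s)$ for almost every $(s,Z)$ with $y(s\mid Z)>0$.
This contradicts misspecification. \qed

\subsection{Other estimators and weights} \label{app:other}

Both proofs apply to $\bN$, with $\xi$ replaced by $0$. More generally, suppose
that $n^{1/2}(\widehat\beta-\beta_0)=\Gn\chi+o_p(1)$ with $P|\chi|^2<\infty$.
Then \eqref{eq:expand} gives part~(a) with $\chi$ in place of
$\Omega^{-1}\rho$. This is how \citet{choi2023} include least squares, using the
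representation of \citet{jin2006}. Part~(a) also allows $\ell$ to depend on
$z$, provided that the weights form a bounded, pointwise measurable VC class.

For $\ell\equiv1$, part~(b) holds for every estimator. Each coordinate of $Z$
satisfies $Z^{(r)}=c-\int_{-c}^cI(Z^{(r)}\le x)\,dx$, so \eqref{eq:second} gives
$n^{-1}|\UN(b)|\le Kn^{-1/2}\sup_{t,z}|W_n(t,\pi_z;b)|$. By \eqref{eq:escape}
for $\UN$, the right side cannot tend to zero along a sequence with
$|b_n|\to\infty$. Bounded sequences are covered by the argument above.

\subsection{Comparison of the conditions} \label{app:cond}

Condition A1 is the setting of \citet{choi2023}, with their C1 and C2. We do
not use their convergence condition C3 or the censoring density in their C4.
The rest of C4 bounds the derivative of the hazard $\lambda_0$ of
$\exp(\epsilon)$. Since $\lambda(s)=\exp(s)\lambda_0(\exp s)$, it implies the
smoothness in A2, with $|\lambda'(s)|\le K\{\exp(s)+\exp(2s)\}$.

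The other two parts of A2 are not in their list, but are implicit in their
limit. That limit contains $\Omega^{-1}$ and, at $t=\infty$ and $z=\infty$, the
integral $\int y\,q_Z\,\lambda'$. Our integrability condition says that this
integral converges absolutely for every choice of origin for $Z$. It follows
from C4 whenever $EX^2<\infty$, for instance when follow-up is bounded.

Under C4 without the integrability condition, the proof of
Lemma~\ref{lem:drift} still works on $t\le\tau$ for every finite $\tau$,
because only $u\le\tau+c|h|$ enter. Part~(a) then holds on that range for any
asymptotically linear estimator, a property that \citet{choi2023} take from the
literature.

On the whole axis, some tail condition is unavoidable. Let $Z$ be
Bernoulli$(1/2)$, $\beta_0=0$ and $\ell\equiv1$, and let $C$ be independent of
$(T,Z)$ with $\Pr(C>x)=(1+x)^{-1/10}$. Take
$\lambda_0(x)=\sum_{k\ge1}\varphi(x-\exp(3k/2))$, where $\varphi$ is a smooth
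density supported in $[0,1]$. Then C1--C4 hold. On the $k$th bump, $y$ has order
$\exp(-1.15k)$, while the maximum and the variation of $\lambda$ have order
$\exp(1.5k)$. So $\Omega=\frac14\int y^2\lambda'$ is finite and positive, but
integration by parts gives $|D(t,\pi_0)|\ge y(t)\lambda(t)/4$, which is
unbounded. The variance $P\psi_{t,0}^2$ is then unbounded, and cannot be that
of a Gaussian process with bounded paths.

Finally, A3 is necessary for $\bI$ to be well defined. If it fails for $u$, then
almost surely $\Delta_iu^\top(Z_i-Z_j)\ge0$ for all $i$ and $j$, so $\UI$ either
has no root or is constant in the direction $u$. It replaces the premise in
\citet{choi2023} that $\bI$ converges under the alternative.

\end{document}
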